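# The Price of Memorization Behind a Regularized Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-regularization (Yin et al., 2020) discourages task memorization by adding $\beta\,\mathrm{KL}(Q\|P)$ to the training loss, where $Q$ is a distribution over encoder weights. The PAC-Bayes bound that motivates it charges for every learned parameter. The algorithm, however, also trains a decoder that it never charges. We ask whether the objective that is actually minimized controls the error on new tasks, and we determine when it does. Suppose there are $n$ training tasks, an encoded episode occupies $L$ nats, and an encoder drawn from the prior hides the task. We prove that the objective bounds the meta-test error, up to a vanishing term, once $\beta$ exceeds $1/\log(n/L)$ by a constant factor. This holds for every architecture, every posterior and every decoder. The threshold has the optimal order whenever $2\log n\le L=o(n)$, and the optimal constant when in addition $L=n^{o(1)}$. Thus memorizing $n$ tasks costs $\Theta(\log(n/L))$ nats in the worst case. For general priors we obtain a similar bound by adding a penalty on activations. For zero-shot prediction behind a Gaussian layer we remove the dependence on $L$.

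## 1 Introduction

When a test input reveals which task it came from, a meta-learner can fit its training tasks without looking at their training examples. Yin et al. (2020) named this the memorization problem and proposed to prevent it by penalizing the information in the weights. Their argument is that a memorizer must store something about every task and should therefore pay a large penalty. They support it with a PAC-Bayes bound.

Their algorithms differ from this argument in one respect. Only an *encoder* is random and penalized. The rest of the model, which we call the *decoder*, is trained on the same tasks at no charge. The difference matters in practice: on their pose benchmark, regularizing all weights gives a mean squared error of 7.73, and regularizing the encoder alone gives 2.89. But a free decoder can hold a table of all the training tasks, and the PAC-Bayes bound does not cover it. What, then, does the regularizer charge for memorization?

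We answer this question with matching upper and lower bounds. Call a prior *blind* if episodes encoded with weights drawn from it have the same distribution for all tasks. For blind priors, the smallest $\beta$ that always makes the training objective an asymptotically valid bound on the meta-test error is as follows.

| Length $L$ of an encoded episode | Threshold for $\beta$ |
|---|---|
| $2\log n\le L= n^{o(1)}$ | $(1+o(1))/\log n$ |
| $2\log n\le L=o(n)$ | $\Theta(1/\log(n/L))$ |
| $L\ge 7n$ | bounded away from zero |

Our contributions are: 1) a generalization bound that has exactly the form of the meta-regularized objective and holds for all decoders (Theorem 1); 2) extensions to arbitrary priors and to Gaussian layers of unlimited width and precision (Theorems 2 and 3); and 3) memorizers that match the bound (Theorem 4). In terms of sample size, the guarantee requires $n=L\,e^{\Theta(1/\beta)}$ tasks. By comparison, applying PAC-Bayes to an unrestricted decoder requires about $e^L$ tasks.

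The idea behind these results is that the random encoder weights act as a key that the decoder never sees. The table of training tasks is free. The learner pays only for biasing the key enough that the decoder can use the table.

## 2 Preliminaries

Tasks $T_1,\dots,T_n$ are drawn independently from a distribution $p(T)$. An *episode* of a task consists of task training data $\mathcal D$ and a test pair $(x^*,y^*)$. A task may be a distribution that generates fresh episodes, or a finite data set from which episodes are sampled.

For each episode the learner draws weights $\theta\sim Q$ and applies an encoder $g_\theta$ to all the inputs. The *encoded episode* $z\in\mathcal Z$ consists of the encoded inputs and the labels. We write $\kappa(z\mid\theta,T)$ for its distribution, and set
$$q_Q(z\mid T)=\mathbb E_{\theta\sim Q}\,\kappa(z\mid\theta,T).$$
We say that the encoder has *code length* $L$ if $|\mathcal Z|\le e^L$. For latent vectors stored in floating point, $L$ is proportional to the number of stored coordinates.

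The decoder sees all of $z$ except $y^*$, which it must predict. It does not see $\theta$. It includes any adaptation procedure, such as the inner loop of MAML or the aggregator of a conditional neural process. For a loss with values in $[0,1]$, a decoder is summarized by its expected loss $f:\mathcal Z\to[0,1]$. Our upper bounds hold for all such functions. The meta-test and meta-training errors are
$$er(Q,f)=\mathbb E_{T}\,\mathbb E_{z\sim q_Q(\cdot\mid T)}f(z),\qquad \widehat{er}(Q,f)=\frac1n\sum_{i=1}^n\mathbb E_{z\sim q_Q(\cdot\mid T_i)}f(z).$$

Fix a prior $P$ before the tasks are drawn. Meta-regularization on the weights (Yin et al., 2020, Algorithms 1 and 2) minimizes
$$J_\beta(Q,f)=\widehat{er}(Q,f)+\beta\,\mathrm{KL}(Q\|P) \tag{1}$$
over both $Q$ and $f$. They take $Q$ to be a diagonal Gaussian, while we allow any distribution. All spaces are standard Borel, and logarithms are natural. In asymptotic statements $n\to\infty$, and the tasks and encoder may depend on $n$.

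## 3 The Free Decoder Problem in Meta-Regularization

Some condition on the prior is needed. If $P$ is concentrated on the identity map, a lookup table fits the training tasks with $Q=P$. The following condition removes this possibility.

**Definition 1 (Blind prior).** The prior $P$ is *blind* if $q_P(\cdot\mid T)$ is the same distribution $r$ for every task $T$.

For example, suppose that the tasks differ from one another by rotations of the input space, and that the first encoder layer is fully connected with independent $\mathcal N(0,1)$ weights. Then the prior is blind, whatever layers follow. Blindness still permits adaptation, because all the inputs of an episode are encoded with the same $\theta$.

A discrete version of pose prediction shows what can go wrong even with a blind prior.

**The pose family.** A task is an object with an identity $s$ in a finite set $\mathcal I$ and a canonical pose $c\in\mathbb Z_N$. These are uniform and independent. An example has input $(s,u)$ and label $y=u+c$, where $u\in\mathbb Z_N$ is uniform. An episode has one training example and one independent test example. The training label is erased with probability $\gamma$, independently of everything else, and we write $\tilde y$ for the result. We use the 0–1 loss.

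Fix a finite abelian group $G$ and a map $\iota:\mathcal I\to G$. Let $P$ be uniform on $\theta=(\omega,t)\in G\times\mathbb Z_N$, and let
$$g_\theta(s,u)=(\iota(s)+\omega,\ u+t).$$
The encoded episode is $z=(\iota(s)+\omega,\,u+t,\,\tilde y,\,u^*+t,\,y^*)$, so
$$|\mathcal Z|\le |G|\,N^3(N+1). \tag{2}$$
The prior is blind. Indeed, for each task the tuple $(\iota(s)+\omega,\,u+t,\,y,\,y^*)$ is uniform, and $u^*+t=(u+t)+y^*-y$.

Adaptation is free in this family. With $Q=P$, the prediction $y+(u^*+t)-(u+t)$ is correct unless the training label was erased.

Memorization is cheap as well. Take $\mathcal I=G=\mathbb Z_M$ with $M$ somewhat larger than $n$, let $\iota$ be the identity, and let $Q$ be the point mass at $\theta=0$. The decoder reads $s$ and looks up the canonical pose. It stores about $n\log N$ nats, but the penalty is only $\beta\log(MN)$.

Following Yin et al., we call $(Q,f)$ a *complete memorizer* if its prediction does not use $\mathcal D$. We next show that the logarithmic charge in this example cannot be avoided.

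## 4 Generalization with a Free Decoder

For a fixed decoder, PAC-Bayes bounds the gap $er-\widehat{er}$ by roughly $\sqrt{\mathrm{KL}(Q\|P)/n}$. There are two direct ways to make this uniform over decoders. A union bound adds $\sqrt{e^L/n}$. Taking the supremum over decoders separately for each $\theta$ gives the decoder the key, and it can then memorize. We instead bound the norm of the linear operator that sends a decoder to its generalization gap as a function of $\theta$.

### 4.1 Regularizing the Weights Alone

For $\delta\in(0,1)$, let
$$v=\frac{10}{n}\left(L+\log\frac{(n+1)^2}{\delta}\right). \tag{3}$$

**Theorem 1.** *Let the encoder have code length $L$ and a blind prior. With probability at least $1-\delta$, for all $Q$, all $f:\mathcal Z\to[0,1]$ and all $\beta>0$,*
$$|er(Q,f)-\widehat{er}(Q,f)|\ \le\ \beta\,\mathrm{KL}(Q\|P)+\sqrt v+\beta e^{1/\beta}v. \tag{4}$$

The proof is in Appendices A.1 and A.2. Inequality (4) gives $er\le J_\beta+\sqrt v+\beta e^{1/\beta}v$, so objective (1) appears without any linearization. If $v<1$, the choice $\beta=1/\log(1/v)$ gives
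$$|er-\widehat{er}|\le\frac{\mathrm{KL}(Q\|P)+1}{\log(1/v)}+\sqrt v.$$
Hence, for $\log n\le L=o(n)$, a gap of $\alpha$ costs at least $(\alpha-o(1))\log(n/L)$ nats.

**Corollary 1.** *Let the prior be blind and $\log n\le L=o(n)$. Suppose that $(1+\eta)/\log(n/L)\le\beta\le1$ for a fixed $\eta>0$. Let $\mathcal H$ be any set of pairs $(Q,f)$ chosen in advance. If $(\hat Q,\hat f)$ minimizes $J_\beta$ over $\mathcal H$ up to $o(1)$, then with probability tending to one,*
$$er(\hat Q,\hat f)\le\inf_{(Q,f)\in\mathcal H}\big[er(Q,f)+\beta\,\mathrm{KL}(Q\|P)\big]+o(1).$$

In particular, the learner does as well on new tasks as any adaptation rule in $\mathcal H$ that works with $Q=P$. The tasks need not be mutually exclusive.

### 4.2 Regularizing the Weights and the Activations

When the prior is not blind, we also charge for what the encoded episode reveals about the task. Fix in advance a distribution $r$ with full support on $\mathcal Z$, and define
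$$\mathrm{Act}(Q)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(q_Q(\cdot\mid T_i)\,\|\,r\big).$$
By convexity, this is at most the activation penalty of Yin et al. applied to the whole episode and averaged over $\theta$. It can be far smaller, since here the weight noise is averaged inside the divergence.

**Theorem 2.** *Let the encoder have code length $L$ and any prior. With probability at least $1-\delta$, for all $Q$, all $f:\mathcal Z\to[0,1]$ and all $\beta>0$,*
$$er(Q,f)\le\widehat{er}(Q,f)+\beta\big(\mathrm{KL}(Q\|P)+\mathrm{Act}(Q)+3\big)+\sqrt{(2+1/\beta)\,e^{1+1/\beta}\,v}.$$

The proof is in Appendix A.3. For $\log n\le L=o(n)$, $\delta=1/n$ and $\beta=(1+\eta)/\log(n/L)$, both $3\beta$ and the last term vanish. The two meta-regularizers together therefore control a free decoder, with no assumption on the task distribution or the architecture.

### 4.3 Does the Code Length Matter for a Gaussian Layer?

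For complete memorizers it does not. Suppose that inputs are unit vectors in $\mathbb R^d$, the label set is finite, and the loss is 0–1. Write $\theta=(W,\theta')$. Under $P$, let $W\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries and be independent of $\theta'$. A *zero-shot predictor* is any measurable rule $h(y\mid Wx^*,\theta')$ that assigns probabilities to labels. It includes all later layers, whether they are regularized or not.

**Theorem 3.** *In this setting, with probability at least $1-\delta$, inequality (4) holds for all $Q$, all zero-shot predictors and all $\beta>0$, with*
$$v=\frac{190\log(e/\delta)}{n}.$$

The proof is in Appendix A.4. The bound does not depend on the input dimension, width, depth, numerical precision or number of labels.

## 5 Related Work

PAC-Bayes bounds for meta-learning (Pentina & Lampert, 2014; Amit & Meir, 2018; Yin et al., 2020) charge for all the meta-parameters learned from the tasks. They apply to (1) when the decoder is fixed in advance. Rajendran et al. (2020) describe label augmentation as encryption with a random key, and we borrow this picture. Their key distribution is fixed, whereas in (1) it is learned together with the decoder. They also distinguish memorization from overfitting of the adaptation procedure. Theorems 1 and 2 control both.

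The closest generalization results concern representations. Shwartz-Ziv et al. (2019) conjectured a bound of order $\sqrt{2^{I(X;Z)}/n}$, which Hafez-Kolahi et al. (2020) showed to fail for learned encoders. Kawaguchi et al. (2023) bound the gap using both representation and encoder information, with further distribution-dependent factors that are treated as constants as $n\to\infty$. Sefidgaran et al. (2023) give bounds valid for any decoder, in terms of the joint description length of the training and ghost-sample representations. Futami & Fujisawa (2025) give decoder-independent bounds for VQ-VAEs. These results do not show that (1) is a valid bound or identify the coefficient it needs. For a fixed $Q$, uniformity over decoders is the soft-covering problem (see Cuff, 2013). The truncation in Appendix A.3 comes from that literature, but here the channel is chosen after the tasks are seen.

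Our main tools come from other areas. Lemma 1 follows the matrix-concentration proof of the Alon–Roichman theorem (Alon & Roichman, 1994; Landau & Russell, 2004). A blind encoder also resembles a user of private information retrieval (PIR), with the decoder holding the database. Theorem 1 is thus a relative of the two-server PIR lower bounds of Kerenidis & de Wolf (2004) and Wehner & de Wolf (2005). Theorem 4(c) uses the parity scheme of Chor et al. (1998). Theorem 4(b) adapts the two-modulus cancellation of matching-vector PIR (Beimel et al., 2012; Dvir & Gopi, 2016; Alon et al., 2025), using an intersection polynomial in the style of Frankl & Wilson (1981). The maximal inequality behind Theorem 3 is close to the uniform bounds for families of kernels in Sriperumbudur et al. (2009).

## 6 Memorizing Constructions

We now address three questions. (1) Is the constant in the threshold for $\beta$ correct? (2) Is the dependence on the code length real? (3) Does cheap memorization also occur with Gaussian weights?

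### 6.1 Pose Prediction

**Theorem 4.** *Each of the following holds for a suitable pose family, and hence for a blind prior.*

*(a) Fix $\gamma\in(0,1)$ and let $\beta=\gamma/\log n$. With code length $2\log n$ and probability tending to one, there is a complete memorizer with*
$$\mathrm{KL}(Q\|P)\le(1+o(1))\log n,\qquad \widehat{er}=o(1),\qquad er=1-o(1).$$
*It minimizes $J_\beta$ over all posteriors and decoders up to $o(1)$, although an adapting decoder with $Q=P$ has $er\le\gamma$.*

*(b) Let $2\log n\le L=o(n)$. With code length $L$ and probability tending to one, there is a complete memorizer with*
$$\mathrm{KL}(Q\|P)\le7\log(n/L),\qquad \widehat{er}=o(1),\qquad er=\tfrac12.$$

*(c) For large $n$, with code length $7n$, there is a complete memorizer with $\mathrm{KL}(Q\|P)\le\log4$, $\mathbb E\,\widehat{er}\le1/20$ and $er=1/2$.*

Part (a) shows that $1+\eta$ in Corollary 1 cannot be replaced by $1-\eta$. Part (b) shows that $er\le J_\beta+o(1)$ fails for $\beta=a/\log(n/L)$ whenever $a<1/14$. Part (c) shows that, with long codes, no bound depending only on $\mathrm{KL}(Q\|P)$ and $n$ can vanish at bounded divergence.

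Part (b) takes the most work. A natural attempt divides the tasks into about $n/L$ groups and imposes one parity constraint on the key for each group. This costs order $n/L$ nats. Our construction lets all the groups share $O(\log(n/L))$ constraints. The proof is in Appendix A.5.

### 6.2 Gaussian Weights

**Proposition 1.** *Consider the setting of Section 4.3 with $d=2$ and $m=1$.*

*(a) There are task distributions for which, with probability tending to one, a diagonal Gaussian $Q$ and a zero-shot predictor satisfy $\mathrm{KL}(Q\|P)\le(2+o(1))\log n$, $\widehat{er}=o(1)$ and $er=1-o(1)$.*

*(b) There is a task distribution for which, almost surely and for every $n$, some $Q$ and some decoder that sees two encoded inputs at infinite precision satisfy $\mathrm{KL}(Q\|P)=\log4$, $\widehat{er}=0$ and $er=1/2$.*

The proof is in Appendix A.6. By (a), the coefficient $1/\log n$ given by Theorem 3 is optimal within a factor of two, even for the posteriors used in practice. By (b), that theorem does not extend to decoders that read the task training inputs.

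## 7 Conclusion and Discussion

Regularizing only the encoder does give a generalization guarantee, however large the decoder is. The guarantee is exponentially weaker than the storage argument suggests, since in the worst case the regularizer charges $\Theta(\log(n/L))$ nats for memorizing $n$ tasks.

These are worst-case results, and particular task distributions can make memorization much more expensive. Our bounds are not numerically informative for benchmarks with a few dozen tasks, and they do not describe which solution gradient descent finds. We also leave two constants open: the threshold for $\beta$ when $L$ is a power of $n$, and the factor of two for Gaussian layers.

## References

- B. Alon, A. Beimel, O. Lasri. Simplified PIR and CDS protocols and improved linear secret-sharing schemes. TCC, 2025.
- N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
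- R. Amit, R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.
- A. Beimel, Y. Ishai, E. Kushilevitz, I. Orlov. Share conversion and private information retrieval. CCC, 2012.
- B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM*, 1998.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Information Theory*, 2013.
- Z. Dvir, S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM*, 2016.
- P. Frankl, R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- F. Futami, M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. arXiv:2505.19470, 2025.
- H. Hafez-Kolahi, S. Kasaei, M. Soleymani-Baghshah. Sample complexity of classification with compressed input. *Neurocomputing*, 2020.
- K. Kawaguchi, Z. Deng, X. Ji, J. Huang. How does information bottleneck help deep learning? ICML, 2023.
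- I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
- Z. Landau, A. Russell. Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem. *Electronic J. Combinatorics*, 2004.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Pentina, C. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.
- J. Rajendran, A. Irpan, E. Jang. Meta-learning requires meta-augmentation. NeurIPS, 2020.
- M. Sefidgaran, A. Zaidi, P. Krasnowski. Minimum description length and generalization guarantees for representation learning. NeurIPS, 2023.
- R. Shwartz-Ziv, A. Painsky, N. Tishby. Representation compression and generalization in deep neural networks. Preprint, 2019.
- B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. NeurIPS, 2009.
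- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- S. Wehner, R. de Wolf. Improved lower bounds for locally decodable codes and private information retrieval. ICALP, 2005.
- M. Yin, G. Tucker, M. Zhou, S. Levine, C. Finn. Meta-learning without memorization. ICLR, 2020.

## A Appendix

Throughout, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. We use symmetrization, McDiarmid's inequality, and the Donsker–Varadhan inequality
$$\mathbb E_Q F\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F.$$
In the upper bounds we may assume that $\mathrm{KL}(Q\|P)<\infty$.

### A.1 An Operator Bound

Let $r$ be the distribution from Definition 1 or Section 4.2. In the blind case, discard the codes with $r(z)=0$. Put $w(z,T)=q_P(z\mid T)/r(z)$. For $M\ge1$, define $A_T^M:L^2(r)\to L^2(P)$ by
$$(A_T^Mf)(\theta)=\sum_z\kappa(z\mid\theta,T)\,\mathbf 1\{w(z,T)\le M\}\,f(z).$$
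Let $\hat A^M=\frac1n\sum_iA^M_{T_i}$ and $\bar A^M=\mathbb E_TA_T^M$.

**Lemma 1.** *With $v$ as in (3), with probability at least $1-\delta$,*
$$\|\hat A^M-\bar A^M\|\le\sqrt{Mv}\qquad\text{for all }M\in\{1,e,\dots,e^n\}.$$

*Proof.* Fix $M$. Jensen's inequality gives
$$\|A_T^Mf\|_{L^2(P)}^2\le\sum_zq_P(z\mid T)\,\mathbf 1\{w(z,T)\le M\}f(z)^2\le M\|f\|^2_{L^2(r)}.$$
Thus $\|A_T^M\|\le\sqrt M$.

For fixed $d_1\times d_2$ matrices $B_i$, Theorem 4.1.1 of Tropp (2015) states that
$$\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|\le\sqrt{2\sigma^2\log(d_1+d_2)},\qquad \sigma^2=\max\Big\{\Big\|\sum_iB_iB_i^*\Big\|,\Big\|\sum_iB_i^*B_i\Big\|\Big\}.$$
Given the tasks, the operators $A^M_{T_i}$ have a common domain of dimension $|\mathcal Z|$, and their ranges span a space of dimension at most $n|\mathcal Z|$. They can therefore be represented by matrices with $d_1+d_2\le(n+1)e^L$ and $\sigma^2\le nM$. By symmetrization,
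$$\mathbb E\|\hat A^M-\bar A^M\|\le\frac2n\,\mathbb E\Big\|\sum_i\epsilon_iA_{T_i}^M\Big\|\le\sqrt{\frac{8M(L+\log(n+1))}{n}}.$$

Replacing one task changes $\|\hat A^M-\bar A^M\|$ by at most $2\sqrt M/n$. By McDiarmid's inequality, with probability at least $1-\delta/(n+1)$ this norm exceeds its mean by at most $\sqrt{2M\log((n+1)/\delta)/n}$. Combine the two terms using $\sqrt{8a}+\sqrt{2b}\le\sqrt{10(a+b)}$, and take a union bound over the $n+1$ values of $M$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *If $|F|\le1$ and $\mathbb E_PF^2\le v$, then for all $Q$ and $\beta>0$,*
$$|\mathbb E_QF|\le\beta\,\mathrm{KL}(Q\|P)+\sqrt v+\beta e^{1/\beta}v.$$

*Proof.* Since $|F|\le1$, the power series of the exponential gives $e^{F/\beta}\le1+F/\beta+e^{1/\beta}F^2$. Hence
$$\log\mathbb E_Pe^{F/\beta}\le\sqrt v/\beta+e^{1/\beta}v.$$
Apply the Donsker–Varadhan inequality to $F/\beta$ and multiply by $\beta$. The same argument applies to $-F$. ∎

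*Proof of Theorem 1.* For a blind prior $w=1$, so $A_T^1$ involves no truncation. Given $f:\mathcal Z\to[0,1]$, let $F=(\bar A^1-\hat A^1)f$. Then $|F|\le1$ and $\mathbb E_QF=er(Q,f)-\widehat{er}(Q,f)$. On the event of Lemma 1, we have $\mathbb E_PF^2\le v\|f\|_{L^2(r)}^2\le v$ for all $f$ simultaneously. Apply Lemma 2. ∎

*Proof of Corollary 1.* Take $\delta=1/n$. Then $v=O(L/n)$, and
$$\beta e^{1/\beta}v=O\big((L/n)^{\eta/(1+\eta)}\big)=o(1).$$
Theorem 1 gives $er(\hat Q,\hat f)\le J_\beta(\hat Q,\hat f)+o(1)$. Choose $(Q_0,f_0)\in\mathcal H$, independently of the sample, within $1/n$ of the stated infimum. Then $J_\beta(\hat Q,\hat f)\le J_\beta(Q_0,f_0)+o(1)$. Finally, Hoeffding's inequality gives $\widehat{er}(Q_0,f_0)\le er(Q_0,f_0)+o(1)$ with probability tending to one. ∎

### A.3 Proof of Theorem 2

Let $K=\lceil1/\beta\rceil$. If $K>n$, the last term of the bound exceeds one and there is nothing to prove. Otherwise, work on the event of Lemma 1.

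Let $g=dQ/dP$ and $j(\theta)=\lceil\log^+g(\theta)\rceil$, where $\log^+=\max\{\log,0\}$. Write $\Theta_j=\{\theta:j(\theta)=j\}$ and $g_j=g\mathbf 1_{\Theta_j}$. Since $g\le e^j$ on $\Theta_j$,
$$\|g_j\|_{L^2(P)}^2\le e^jQ(\Theta_j).$$
Put $M_j=e^{K-j}$ for $0\le j\le K$, and let $\bar f=1-f$.

Draw $i$ uniformly from $\{1,\dots,n\}$, then $\theta\sim Q$, and then $z\sim\kappa(\cdot\mid\theta,T_i)$. Let $\mathcal E$ be the event
$$j(\theta)+\log^+w(z,T_i)>K.$$
Outside $\mathcal E$ we have $j(\theta)\le K$ and $w(z,T_i)\le M_{j(\theta)}$. Since $0\le\bar f\le1$, it follows that
$$1-\widehat{er}\le\sum_{j=0}^K\langle g_j,\hat A^{M_j}\bar f\rangle+\Pr(\mathcal E).$$
Truncation only removes nonnegative terms, so we also have
$$\sum_{j=0}^K\langle g_j,\bar A^{M_j}\bar f\rangle\le1-er.$$
By Lemma 1 and Cauchy–Schwarz, the two sums differ by at most
$$\sum_{j=0}^K\sqrt{e^jQ(\Theta_j)}\,\sqrt{e^{K-j}v}\le\sqrt{(K+1)e^Kv}.$$
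Therefore $er-\widehat{er}\le\Pr(\mathcal E)+\sqrt{(K+1)e^Kv}$.

It remains to bound $\Pr(\mathcal E)$. Since $-x\log x\le1/e$,
$$\mathbb E_Q\,j(\theta)\le1+\mathbb E_Q\log^+g\le1+\mathrm{KL}(Q\|P)+1/e.$$
For each $i$ we have $\mathbb E_{z\sim r}[1+w(z,T_i)]=2$. Apply the Donsker–Varadhan inequality to $\log(1+w(\cdot,T_i))$ and average over $i$ to get
$$\mathbb E\log^+w(z,T_i)\le\mathrm{Act}(Q)+\log2.$$
Markov's inequality now yields
$$\Pr(\mathcal E)\le\big(\mathrm{KL}(Q\|P)+\mathrm{Act}(Q)+3\big)/K.$$
The theorem follows from $1/\beta\le K\le1+1/\beta$. ∎

### A.4 Proof of Theorem 3

We first prove a maximal inequality.

**Lemma 3.** *For $i<j$, let $a_{ij}(k)\in[0,1]$ be nonincreasing in $k=0,1,\dots$. Then*
$$\mathbb E\sup_k\Big|\sum_{i<j}\epsilon_i\epsilon_ja_{ij}(k)\Big|\le16\binom n2^{1/2}.$$

*Proof.* By monotone convergence it suffices to treat $k\le k_0$. Let $D=\binom n2$. Let $\Gamma:[0,1]\to[0,1]^D$ be the polygonal path through $0,a(k_0),\dots,a(0)$, traversed at constant $\ell_1$ speed. Each coordinate is nondecreasing, so the path has $\ell_1$ length at most $D$. Thus
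$$\|\Gamma(t)-\Gamma(s)\|_2^2\le\|\Gamma(t)-\Gamma(s)\|_1\le D|t-s|.$$

Set $Y_t=\sum_{i<j}\epsilon_i\epsilon_j\Gamma_{ij}(t)$. Bonami's inequality states that $\|Y\|_4\le3\|Y\|_2$ for every polynomial $Y$ of degree two in independent signs (O'Donnell, 2014, Chapter 9). Hence $\|Y_t-Y_s\|_4\le3\sqrt{D|t-s|}$.

The largest of the $2^l$ dyadic increments of length $2^{-l}$ therefore has expected absolute value at most $2^{l/4}\cdot3\sqrt{D2^{-l}}$. Since $Y_0=0$ and $Y$ is continuous, expanding $t$ in binary gives
$$\mathbb E\sup_t|Y_t|\le3\sqrt D\sum_{l\ge1}2^{-l/4}\le16\sqrt D.\qquad∎$$

**Uniform control of moments.** Let $\pi_T$ be the distribution of $(x^*,y^*)$ in task $T$, and let $e_y$ be the standard basis vector of label $y$. Define
$$\psi_k(T)=\int e_y\otimes x^{\otimes k}\,d\pi_T(x,y),\qquad \Delta_k=\frac1n\sum_i\psi_k(T_i)-\mathbb E\,\psi_k(T).$$
Then $\|\psi_k(T)\|\le1$, and with $0^0=1$,
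$$\langle\psi_k(T_i),\psi_k(T_j)\rangle=\iint\mathbf 1\{y=y'\}\langle x,x'\rangle^k\,d\pi_{T_i}\,d\pi_{T_j}.$$
Split the integral according to whether $\langle x,x'\rangle\ge0$. This writes it as $a^+_{ij}(k)+(-1)^ka^-_{ij}(k)$, where both arrays satisfy the hypothesis of Lemma 3. Consequently,
$$\mathbb E_\epsilon\sup_k\Big\|\sum_i\epsilon_i\psi_k(T_i)\Big\|^2\le n+64\binom n2^{1/2}\le47n.$$
Symmetrization gives $\mathbb E\sup_k\|\Delta_k\|\le\sqrt{188/n}$. Replacing one task changes the supremum by at most $2/n$. So with probability at least $1-\delta$,
$$\sup_k\|\Delta_k\|^2\le\frac{\big(\sqrt{188}+\sqrt{2\log(1/\delta)}\big)^2}{n}\le\frac{190\log(e/\delta)}n=v. \tag{5}$$

**From moments to predictors.** Fix a predictor $h$ and a value of $\theta'$. Let $h_{y,k}$ be the Hermite component of degree $k$ of $h(y\mid\cdot,\theta')$, in $L^2$ of the standard Gaussian measure on $\mathbb R^m$. Since $\sum_yh(y\mid\cdot,\theta')^2\le1$, we have $\sum_{y,k}\|h_{y,k}\|^2\le1$.

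For unit vectors $x,x'$, the vectors $Wx$ and $Wx'$ are standard Gaussian with correlation $\langle x,x'\rangle$. Mehler's identity (O'Donnell, 2014, Chapter 11) gives
$$\mathbb E_W\,h(y\mid Wx,\theta')\,h(y'\mid Wx',\theta')=\sum_k\langle x,x'\rangle^k\langle h_{y,k},h_{y',k}\rangle.$$

Let $F(W,\theta')$ be the training accuracy minus the test accuracy at these weights, and let $\Delta_{y,k}$ be the block of $\Delta_k$ for label $y$. Integrate the last identity in both arguments against $\frac1n\sum_i\pi_{T_i}-\mathbb E\,\pi_T$. This gives
$$\begin{aligned}\mathbb E_WF^2&=\sum_k\sum_{y,y'}\langle h_{y,k},h_{y',k}\rangle\langle\Delta_{y,k},\Delta_{y',k}\rangle\\&\le\sum_k\Big(\sum_y\|h_{y,k}\|\,\|\Delta_{y,k}\|\Big)^2\le\sum_k\|\Delta_k\|^2\sum_y\|h_{y,k}\|^2.\end{aligned}$$
On the event (5), this is at most $v$ for all $h$ and $\theta'$. Hence $\mathbb E_PF^2\le v$. Since $|F|\le1$ and $\mathbb E_QF=er-\widehat{er}$, Lemma 2 completes the proof. ∎

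### A.5 Proof of Theorem 4

Call $\iota:\mathcal I\to G$ *$B$-unlockable* if, for every table $c:\mathcal I\to\mathbb Z_N$, there are a set $E\subseteq G$ with $|E|\ge e^{-B}|G|$ and a function $h:G\to\mathbb Z_N$ such that
$$h(\iota(s)+\omega)=c(s)\qquad\text{for all }s\in\mathcal I,\ \omega\in E.$$

**Lemma 4.** *If $\iota$ is $B$-unlockable, then for every sample from the pose family there is a complete memorizer with $\mathrm{KL}(Q\|P)\le B+\log N$ and $er=1-1/N$. Its training error has expectation at most $n/(2|\mathcal I|)$.*

*Proof.* Let $c(s)$ be the canonical pose of the first training task with identity $s$, or zero if there is none. Take the corresponding $E$ and $h$, and let $Q$ be uniform on $E\times\{0\}$. This gives the bound on the divergence.

From the encoded test input, predict $u^*+h(\iota(s)+\omega)=u^*+c(s)$. On a training task this can be wrong only if the identity occurred earlier in the sample. The expected fraction of such tasks is at most $n/(2|\mathcal I|)$. On a new task, the canonical pose is uniform and independent of $c(s)$. ∎

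**Part (a).** Let $N=\lceil\log n\rceil$ and $\mathcal I=G=\mathbb Z_{nN}$, with $\iota$ the identity and erasure probability $\gamma$. Taking $E=\{0\}$ and $h=c$ shows that $\iota$ is $\log(nN)$-unlockable. By (2), the code length is at most $2\log n$ for large $n$. Lemma 4 and Markov's inequality give the stated memorizer. Its objective is at most $\gamma+o(1)$.

We now bound the objective of every pair from below. Let $\widehat{er}_0$ and $er_0$ be its errors conditional on erasure. On a new task with an erased label, $y^*$ is uniform and independent of everything the decoder sees. Thus $er_0=1-1/N$.

Apply Theorem 1 to the family in which labels are always erased, with $\delta=1/n$ and $\beta'=1/(\log n-\sqrt{\log n})$. Here $v=O(\log n/n)$, so $e^{1/\beta'}v\to0$. With probability tending to one, every pair therefore satisfies
$$\widehat{er}_0+\beta'\,\mathrm{KL}(Q\|P)\ge1-o(1).$$
Since $\widehat{er}\ge\gamma\,\widehat{er}_0$ and $\beta=(1-o(1))\gamma\beta'$, every pair has $J_\beta\ge\gamma-o(1)$. The adapting decoder is the one in Section 3. ∎

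**Part (c).** Let $N=2$, $|\mathcal I|=10n$, $G=\mathbb F_2^{\mathcal I}$ and $\iota(s)=e_s$. Given $c$, take $h(\omega)=\sum_sc(s)\omega_s$ and $E=\ker h$. Thus $\iota$ is $(\log2)$-unlockable. By (2), the code length is at most $10n\log2+\log24\le7n$ for large $n$. Apply Lemma 4. ∎

Part (b) needs a smaller group. Let $k\ge1$. Let $\mathcal U$ consist of the subsets of $\{1,\dots,8k\}$ of size $2k+1$, and let $\mathcal S$ consist of the subsets of size at most $k$. Put $\mu=2^kk!$.

**Lemma 5.** *Let $N=2$. For every integer $R\ge1$ there is a $B$-unlockable map $\iota:\{1,\dots,R\}\times\mathcal U\to G$ with*
$$B=8k\log2+\log|\mathcal U|,\qquad \log|G|=\log|\mathcal U|+R\,|\mathcal S|\log(2\mu).$$

The point is that $B$ does not depend on $R$, while $\mathcal S$ is exponentially smaller than $\mathcal U$.

*Proof.* Consider the polynomial
$$\Pi(x)=(x-1)(x-3)\cdots(x-2k+1).$$
It vanishes at the positive odd integers below $2k+1$, and $\Pi(2k+1)=\mu$. It has degree $k$ and takes integer values at integers, so $\Pi(x)=\sum_{l=0}^ka_l\binom xl$ with integers $a_l$.

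For $\rho\in\mathbb Z_{2\mu}^{\mathcal S}$ and $U\in\mathcal U$, write
$$\rho[U]=\sum_{S\in\mathcal S,\ S\subseteq U}\rho_S.$$
For $V\in\mathcal U$, define $\lambda_V\in\mathbb Z_{2\mu}^{\mathcal S}$ by $(\lambda_V)_S=a_{|S|}\mathbf 1\{S\subseteq V\}$. Counting the subsets of $U\cap V$ gives
$$\lambda_V[U]=\Pi(|U\cap V|)\pmod{2\mu}. \tag{6}$$

*The map.* Fix a bijection $\nu:\mathcal U\to\mathbb Z_{|\mathcal U|}$. Let
$$G=\mathbb Z_{|\mathcal U|}\times\big(\mathbb Z_{2\mu}^{\mathcal S}\big)^R,\qquad \iota(b,V)=\big(\nu(V);\,0,\dots,0,\lambda_V,0,\dots,0\big),$$
with $\lambda_V$ in block $b$.

*The shared constraints.* Let $\varphi:\mathbb Z_{2\mu}\to\mathbb F_2$ be the indicator of $\{\mu,\dots,2\mu-1\}$, so that $\varphi(x+\mu)=\varphi(x)+1$. Given a table $c$, define for $\boldsymbol\rho=(\rho_1,\dots,\rho_R)$
$$H(\boldsymbol\rho)=\sum_{b=1}^R\sum_{U\in\mathcal U}c(b,U)\,\varphi(\rho_b[U])\,\mathbf 1_U\ \in\ \mathbb F_2^{8k}.$$
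Let $\boldsymbol\rho'$ be obtained from $\boldsymbol\rho$ by adding $\lambda_V$ to block $b$. By (6), in $\mathbb F_2$,
$$\langle\mathbf 1_V,H(\boldsymbol\rho')-H(\boldsymbol\rho)\rangle=\sum_{U\in\mathcal U}c(b,U)\,|U\cap V|\,\Big(\varphi\big(\rho_b[U]+\Pi(|U\cap V|)\big)-\varphi\big(\rho_b[U]\big)\Big).$$
There are three kinds of terms.

- If $|U\cap V|$ is even, the term is zero in $\mathbb F_2$.
- If $|U\cap V|$ is odd and $U\ne V$, then $\Pi(|U\cap V|)=0$, and the term is again zero.
- If $U=V$, the intersection size is odd and the shift is $\mu$, so the term equals $c(b,V)$.

Therefore
$$\langle\mathbf 1_V,H(\boldsymbol\rho')-H(\boldsymbol\rho)\rangle=c(b,V). \tag{7}$$

*Unlocking.* Let $H_0$ be a most frequent value of $H$, and put
$$E=\{(0;\boldsymbol\rho):H(\boldsymbol\rho)=H_0\}.$$
Then $|E|/|G|\ge2^{-8k}/|\mathcal U|=e^{-B}$. Define
$$h(\xi;\boldsymbol\rho')=\langle\mathbf 1_{\nu^{-1}(\xi)},\,H(\boldsymbol\rho')-H_0\rangle.$$
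By (7), $h(\iota(b,V)+\omega)=c(b,V)$ for every $\omega\in E$. ∎

**Part (b).** Let $N=2$ and $\tau=\log(n/L)$, so that $\tau\to\infty$.

Suppose first that $\tau\ge(\log n)/6$. Use the identity map on $\mathbb Z_{n\lceil\log n\rceil}$. Its code length is at most $2\log n\le L$ for large $n$. Lemma 4 gives a memorizer with the stated errors and divergence at most $(1+o(1))\log n\le7\tau$.

Now suppose that $\tau<(\log n)/6$. Use Lemma 5 with
$$k=\lceil\tau/1.45\rceil,\qquad R=\lceil nk/|\mathcal U|\rceil.$$
Let $\mathsf h$ denote binary entropy in nats. We have $8\mathsf h(1/4)=4.498\ldots$ and $8\mathsf h(1/8)=3.014\ldots$. The standard estimates for binomial coefficients then give, for large $k$,
$$e^{4.49k}\le|\mathcal U|\le e^{4.5k},\qquad|\mathcal S|\le e^{3.02k}.$$
In particular $|\mathcal U|\le n$ for large $n$, so $R\le2nk/|\mathcal U|$. By (2), the code length is at most
$$O(k)+2nk\,e^{-1.47k}\log(2\mu)\ \le\ O(\log n)+L\cdot2k\log(2\mu)\,e^{-0.02k}.$$
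This is $o(L)$, because $\log\mu=O(k\log k)$ and $L\ge n^{5/6}$.

By Lemmas 4 and 5, the divergence is at most
$$(8\log2+4.5)k+\log2\le6.94\,\tau+O(1)\le7\tau.$$
Finally, $|\mathcal I|=R|\mathcal U|\ge nk$. The expected training error is therefore at most $1/(2k)\to0$, and Markov's inequality completes the proof. ∎

### A.6 Proof of Proposition 1

**Part (a).** A task consists of $s$ uniform on $[0,1]$ and an independent label $c$, uniform on $\lceil\log n\rceil$ values. Its input is $x=(s,\sqrt{1-s^2})$. Let $\sigma=1/(n\log n)$ and $Q=\mathcal N((1,0),\sigma^2I_2)$. Then
$$\mathrm{KL}(Q\|P)=2\log(1/\sigma)+\sigma^2-\tfrac12=(2+o(1))\log n.$$
Under $Q$ we have $Wx=s+\sigma\zeta$, with $\zeta$ standard normal. Predict the label of the training task whose $s_i$ is closest to $Wx$.

An error on training task $i$ requires some $s_j$ with $j\ne i$ to lie within $\sigma|\zeta|$ of $s_i+\sigma\zeta$. This has probability at most $2n\sigma\,\mathbb E|\zeta|\le2/\log n$. By Markov's inequality, $\widehat{er}=o(1)$ with probability tending to one. On a new task the label is independent of the prediction, so $er=1-1/\lceil\log n\rceil$.

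**Part (b).** A task consists of a uniform angle $\alpha$ and an independent uniform label $c\in\{\pm1\}$. Its training input is $x=(\cos\alpha,\sin\alpha)$ and its test input is $x^*=(-\sin\alpha,\cos\alpha)$. If $W$ has polar angle $\phi$, then $(Wx,Wx^*)$ has polar angle $\phi-\alpha$.

Almost surely, the numbers $1,\alpha_1/2\pi,\dots,\alpha_n/2\pi$ are rationally independent. By Kronecker's theorem, the positive integer multiples of $(\alpha_1,\dots,\alpha_n)$ are then dense modulo $2\pi$. Choose $l\ge1$ such that, modulo $2\pi$, each $l\alpha_i$ is within $\pi/8$ of $0$ when $c_i=1$ and within $\pi/8$ of $\pi$ when $c_i=-1$.

Let $Q$ be $P$ conditioned on $l\phi\in[-\pi/4,\pi/4]$ modulo $2\pi$. This event has probability $1/4$, so $\mathrm{KL}(Q\|P)=\log4$. The prediction $\operatorname{sign}\cos(l(\phi-\alpha))$ is correct on every training task. On a new task it is independent of the label, so $er=1/2$. ∎
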